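# The Controllability Prior in the Robust Fundamental Lemma: Size, Complexity, and Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust fundamental lemma of Coulson, van Waarde and Dörfler prescribes an excitation level proportional to $\sqrt{n+1}/\rho$, where $n$ is the state dimension and $\rho$ is a controllability constant assumed known. We ask how good this prior can be. We prove that every controllable system with $m$ inputs has $\rho\le 3\sqrt{n+1}\,e^{-n/(10m)}$, with no assumption on stability, scaling or coordinates. For fixed $m$, the best value over all systems is $e^{-\Theta(n)}$. For rational systems with $\|[A\ B]\|\le1$ and $m$ part of the problem data, the largest valid $\rho$ can be approximated in polynomial time within a factor $O(3.21^n)$. Unless P = NP, it cannot be approximated within $2^{cn}$, for some absolute $c>0$. Finally, for $m\ge2$, no argument based on the same prior can lower the prescribed level by more than a factor $\sqrt{12}/\pi\approx1.103$.

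## 1. Introduction

Willems et al. (2005) showed that a persistently exciting input makes the input/state data of a controllable linear system have full rank. Coulson et al. (2022) turned this into a lower bound on the smallest singular value of the data, an approach developed further in Coulson et al. (2023). Their bound needs one piece of prior knowledge: a number $\rho>0$ below the singular values of a family of extended controllability matrices. A compactness argument shows that such a number exists, but says nothing about its size or how to find it.

Later work has taken other routes. Berberich et al. (2023), building on Green and Moore (1986), obtained a bound with an explicit constant by filtering the data with an annihilating polynomial. Wang et al. (2026) avoid prior constants by increasing the input amplitude online. Shakouri et al. (2025) proved a converse to the rank version of the lemma. Separately, Tsiamis and Pappas (2021) showed that *some* underactuated systems are exponentially hard to excite. To our knowledge, neither the possible size of $\rho$, nor its computational complexity, nor the sharpness of the bound in terms of $\rho$ has been determined.

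In this paper we show that $\rho$ is exponentially small for *every* system with a fixed number of inputs, including systems that are easy to excite. We then show that the best polynomial-time approximation factor for $\rho$ on contractive systems is $2^{\Theta(n)}$, unless P = NP. We also show that, with two or more inputs, the robust fundamental lemma uses the prior almost optimally. Its exponential conservatism therefore comes from the assumption and cannot be removed by a better proof.

Section 2 states the problem, and Section 3 contains the results and proofs. Section 4 gives numerical values, and Section 5 concludes.

*Notation:* The smallest singular value is $\sigma_1$, and $\mathcal H_k(u)$ is the Hankel matrix of depth $k$ of $u_{[0,T-1]}$. Vectors carry the Euclidean norm and matrices the spectral norm. For a polynomial or Laurent series $f=\sum_j f_js^j$ with scalar or row vector coefficients, $\|f\|=(\sum_j\|f_j\|^2)^{1/2}$ and $\|f\|_1=\sum_j\|f_j\|$. Its polynomial part is $[f]_+$. Rational functions are expanded at infinity. The maximum on the unit circle is $\|f\|_\infty$, so a polynomial of degree at most $d$ satisfies
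$$\|f\|\le\|f\|_\infty\le\|f\|_1\le\sqrt{d+1}\,\|f\|.$$
We identify $q\in\mathbb R^{n+1}$ with the polynomial $\sum_{j=0}^nq_js^j$.

## 2. Problem Statement

Throughout, the system
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,$$
is controllable. We call it *contractive* if $\|[A\ B]\|\le1$. Following Coulson et al. (2022), let
$$M=\begin{bmatrix}A&B&0\\0&0&I_{nm}\\0_{m\times n}&0&0\end{bmatrix},\qquad z=\begin{bmatrix}\xi\\ \eta\\0_{nm}\end{bmatrix},\tag{1}$$
with $\xi\in\mathbb R^n$ and $\eta\in\mathbb R^m$. The symbol $z$ always denotes a vector of this form. Define
$$\Theta_z=\begin{bmatrix}z&M^\top z&\cdots&(M^\top)^nz\end{bmatrix}^\top,\qquad \rho_0=\min_{\|z\|=1}\sigma_1(\Theta_z).$$
Assumption 3.1 of Coulson et al. (2022) is that a number $\rho\in(0,\rho_0]$ is given. Write $\mathcal D$ for the data matrix with columns $(x(t),u(t))$, $0\le t<T$. Their main result is the following.

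**Theorem 2.1** (Coulson et al., 2022). *If $0<\rho\le\rho_0$ and $\mathcal H_{n+1}(u)$ has full row rank, then*
$$\sigma_1(\mathcal D)\ge\frac{\rho}{\sqrt{n+1}}\,\sigma_1(\mathcal H_{n+1}(u)).\tag{2}$$

To guarantee $\sigma_1(\mathcal D)\ge\delta$, one therefore asks for the excitation level $\sigma_1(\mathcal H_{n+1}(u))\ge\delta\sqrt{n+1}/\rho$.

**Example 2.1.** The *delay line* of length $n$ has a scalar input and state $x(t)=(u(t-1),\dots,u(t-n))$. Its Kalman matrix and controllability Gramian are both the identity. Up to a row permutation, $\mathcal H_{n+1}(u)$ consists of the last $T-n$ columns of $\mathcal D$, so the level $\delta$ suffices. Nevertheless, we will see that $\rho_0$ decays roughly like $3.21^{-n}$. $\bullet$

One might hope that other dynamics, larger gains or better coordinates avoid this decay. This leads to our question.

**Problem 2.1.** How good a prior can $\rho$ be? Specifically, how large can $\rho_0$ be for given $n$ and $m$, can it be computed, and does it imply a better bound than (2)?

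## 3. Main Results

We use two ingredients. The first expresses $\Theta_z$ through multiplication of the transfer function
$$G_z(s)=\eta^\top+\xi^\top(sI-A)^{-1}B$$
by polynomials.

**Lemma 3.1.** *Let $q$ be a real polynomial of degree at most $n$, and let $z$ be real or complex. Then*
$$qG_z=[qG_z]_++\xi^\top q(A)(sI-A)^{-1}B,\tag{3}$$
$$\|\Theta_z^\top q\|^2=\|\xi^\top q(A)\|^2+\|[qG_z]_+\|^2.\tag{4}$$
*Moreover:*

*(i) if $qG_z$ is a polynomial, then $\rho_0\|q\|\|z\|\le\|qG_z\|$;*

*(ii) if the system is contractive, then $\|qG_z\|\le\|\Theta_z^\top q\|$.*

*Proof.* Write $G_z=\sum_{j\ge0}h_js^{-j}$, where $h_0=\eta^\top$ and $h_j=\xi^\top A^{j-1}B$. Comparing coefficients gives (3). The rows of $\Theta_z$ are
$$z^\top M^j=(\xi^\top A^j,h_j,\dots,h_0,0,\dots,0),$$
which gives (4).

If $qG_z$ is a polynomial, then (3) and controllability imply $\xi^\top q(A)=0$. Hence $\|qG_z\|=\|\Theta_z^\top q\|=\|q(M^\top)z\|$. Applying the definition of $\rho_0$ to the real and imaginary parts of $z$ proves (i).

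For a contractive system and any row vector $a$, we have $\|aA^jB\|^2\le\|aA^j\|^2-\|aA^{j+1}\|^2$. Summing over $j$ gives $\|a(sI-A)^{-1}B\|\le\|a\|$, and (ii) follows. $\blacksquare$

The second ingredient transfers a scalar construction to an arbitrary multi-input system, at the cost of an $m$-th root. It combines elementary factors of the type used by Potapov (1955) with pole placement one eigenvalue at a time, as in Varga (1981).

**Lemma 3.2.** *Let $\lambda_1,\dots,\lambda_k$ be some of the eigenvalues of $A$, counted with multiplicity. Let $\phi_j(s)=c_j(s-1)/(s-\lambda_j)$ with $c_j\in\mathbb C\setminus\{0\}$. Then there is a complex $z$ such that $G_z\prod_j(s-\lambda_j)$ is a polynomial and*
$$\|\eta\|\ge\prod_{j=1}^k|c_j|^{1/m},\qquad \|G_z(s)\|\le\prod_{j=1}^k\max\{1,|\phi_j(s)|\}.$$

*Proof.* Let $\mathcal G(A,B)$ be the complex space of all $G_z$. We claim that there are orthogonal projections $P_j$ of rank one such that the rows of
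$$F=F_k\cdots F_1,\qquad F_j=I+(\phi_j-1)P_j,$$
lie in $\mathcal G(A,B)$. We prove this for all complex controllable pairs by induction on $k$. The case $k=0$ is trivial.

Take a left eigenvector $a$ with $aA=\lambda_1a$. By controllability, we can scale it so that $v=aB$ is a unit row vector. Set
$$P_1=v^*v,\qquad Q=I+(c_1-1)P_1,\qquad K=(\lambda_1-1)v^*a.$$
Then $F_1=Q(I+K(sI-A)^{-1}B)$, so its rows lie in $\mathcal G(A,B)$. The pair $(A_1,B_1)=(A-BK,BQ^{-1})$ is controllable and satisfies
$$(sI-A_1)^{-1}B_1F_1=(sI-A)^{-1}B.$$
Thus $\mathcal G(A_1,B_1)F_1\subset\mathcal G(A,B)$. The matrices $A_1$ and $A$ agree on the invariant subspace $\ker a$, so $\lambda_2,\dots,\lambda_k$ remain eigenvalues of $A_1$. The induction hypothesis for $(A_1,B_1)$ proves the claim.

Since $|\det F(\infty)|=\prod_j|c_j|$, some unit row vector $e$ has $\|eF(\infty)\|\ge\prod_j|c_j|^{1/m}$. Take $G_z=eF$ and use $\|F_j(s)\|\le\max\{1,|\phi_j(s)|\}$. $\blacksquare$

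We also need a classical constant. Let $\beta=e^{2\mathsf G/\pi}=1.7916\ldots$, where $\mathsf G$ is Catalan's constant. Boyd (1992) proved that all nonzero complex polynomials satisfy
$$\|f\|_\infty\|g\|_\infty\le\beta^{\deg fg}\|fg\|_\infty.\tag{5}$$
The standard extremal example is as follows. For $k=N/2+O(1)$, factor $s^N+(-1)^k=f_+f_-$ into real monic polynomials, where $f_+$ contains the $k$ roots closest to $1$. Riemann sums for $\int_{\pi/2}^{3\pi/2}\log|1-e^{i\theta}|\,d\theta=2\mathsf G$ give
$$|f_-(1)|=\beta^{N/2+O(1)},\qquad |f_+(-1)|=\beta^{N/2+O(1)}.\tag{6}$$

We can now answer the first part of Problem 2.1.

**Theorem 3.1.** *Let $\nu=\lceil n/m\rceil$.*

*(i) Every controllable system satisfies*
$$\rho_0\le3\sqrt{n+1}\,e^{-n/(10m)}.$$

*(ii) If $m=1$, then $\rho_0\le C\sqrt n\,\beta^{-n/2}$, where $C$ is an absolute constant and $\beta^{1/2}=1.338\ldots$*

*(iii) If $m\le n$ and the system is contractive, then $\rho_0\le\sqrt{n+1}\,(8/m)^\nu$.*

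*(iv) If $m\le n$, then $m$ decoupled delay lines, of total length $n$ and each of length at most $\nu$, form a contractive system with $\rho_0\ge(2e(m+1))^{-\nu}$.*

*Proof.* (i) Replacing $(A,B)$ by $(-A,-B)$ and $q(s)$ by $q(-s)$ leaves (4) unchanged. We may therefore assume that at least $n/2$ eigenvalues have nonpositive real part. Among them choose $k=2\lfloor n/8\rfloor$ eigenvalues $\lambda_j$, closed under conjugation.

Apply Lemma 3.2 with $c_j=\frac32(1-\lambda_j)$. Since $|1-\lambda_j|\ge1$, the resulting $z$ has $\|z\|\ge(3/2)^{k/m}$. Put
$$q(s)=\Big(\frac{1+s}2\Big)^{3k}\prod_{j=1}^k\frac{s-\lambda_j}{1-\lambda_j}.$$
This is a real polynomial of degree $4k\le n$ with $q(1)=1$, and $qG_z$ is a polynomial.

We claim that $\|qG_z\|_\infty\le1$. Write $s=(1+i\omega)/(1-i\omega)$ with $\omega$ real. Let $w_j=(1+\lambda_j)/(1-\lambda_j)$, so that $|w_j|\le1$. Lemma 3.2 gives
$$\|q(s)G_z(s)\|\le\prod_{j=1}^k\frac{\max\{|1+i\omega w_j|,\,3|\omega|\}}{(1+\omega^2)^2}.\tag{7}$$
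With $a=|\omega|$, we have
$$3a\le(1+a^2)^2,\qquad 3a(1+a)\le(1+a^2)^4.$$
The first inequality holds because $\min_{a>0}(1+a^2)^2/a=16\sqrt3/9>3$. The second follows from
$$1+4a^2+6a^4-3a(1+a)=6\big(a^2-\tfrac16\big)^2+3\big(a-\tfrac12\big)^2+\tfrac1{12}.$$

If $w_j$ is real, then $|1+i\omega w_j|\le\sqrt{1+a^2}$, so its factor in (7) is at most one. For a conjugate pair, $|1+i\omega w|\,|1+i\omega\bar w|\le1+a^2$. The product of the two numerators is therefore at most
$$\max\{1+a^2,\ 3a(1+a),\ 9a^2\}\le(1+a^2)^4.$$
This proves the claim.

Since $\|q\|\ge1/\sqrt{n+1}$, Lemma 3.1(i) gives $\rho_0\le\sqrt{n+1}\,(2/3)^{k/m}$. The statement follows from $k\ge(n-7)/4$ and $\log(3/2)>2/5$.

(ii) As above, we may choose a real monic factor $p_1$ of the characteristic polynomial $p$, of degree $k=n/2+O(1)$, with roots in the closed left half-plane. Then $p_1(1)\ge1$. For $m=1$, the map $z\mapsto pG_z$ is a bijection onto the polynomials of degree at most $n$.

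Using (6) with $N=n$, take $G_z=f_+/p_1$ and $q=p_1f_-$. Then $\eta=1$, $\|qG_z\|=\sqrt2$ and $\|q\|\ge|f_-(1)|/\sqrt{n+1}$. Lemma 3.1(i) gives the bound.

(iii) Since $(\nu-1)m<n$, there is a unit vector $\xi$ with $\xi^\top A^jB=0$ for $0\le j\le\nu-2$. Let $w=(\xi,0,0)$ and $S=M^\top$. Then $S^jw$ has the form (1) for $j\le\nu$, and $\|S\|\le1$.

In the binomial expansion of $((I-S)+(I+S))^{2\nu-1}$, every term contains $(I-S)^\nu$ or $(I+S)^\nu$. Hence
$$1=\|w\|\le2^{\nu-1}\max_\pm\|(I\pm S)^\nu w\|.$$
Suppose that the maximum is attained by $z=(I-S)^\nu w$. In the other case, replace $s$ by $-s$ below. Take $q=(1+s+\dots+s^\ell)^\nu$ with $\ell=\lfloor n/\nu\rfloor$. Then
$$\|\Theta_z^\top q\|=\|(I-S^{\ell+1})^\nu w\|\le2^\nu,\qquad \|q\|\ge\frac{(\ell+1)^\nu}{\sqrt{n+1}}.$$
Since $\|z\|\ge2^{-\nu}$ and $\ell+1\ge m/2$, the bound follows.

(iv) Here $AA^\top+BB^\top=I$, the entries of $s^\nu G_z$ are polynomials of degree at most $\nu$, and $\|G_z\|=\|z\|$. By Lemma 3.1(ii), it suffices to bound $\|qb\|$ from below for scalar $b$ of degree at most $\nu$.

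Reflecting roots in the unit circle preserves $|b|$ there, so assume that all roots of $b$ lie in the closed unit disc. On the circle of radius $R=1+\nu/n$ we then have $|b(s)|\ge\|b\|(\nu/2n)^\nu$. Parseval's identity on this circle gives
$$\|q\|\|b\|\le(2n/\nu)^\nu R^{n+\nu}\|qb\|\le(2e(m+1))^\nu\|qb\|.\qquad\blacksquare$$

For fixed $m$, parts (i) and (iv) show that $\sup_{A,B}\rho_0=e^{-\Theta(n)}$. A prior of size $1/\mathrm{poly}(n)$ is possible only if $m=\Omega(n/\log n)$. For contractive systems, (iii) and (iv) also identify the dependence on $m$: the supremum is $(\Theta(1)/m)^{\lceil n/m\rceil}$, up to a factor $\sqrt{n+1}$.

We turn to computation. Let $p$ be the characteristic polynomial of $A$, and define
$$\mu=\min_{\|z\|=1}\frac{\|pG_z\|}{\|p\|}.$$
This is the smallest singular value of an explicit matrix. For rational $(A,B)$ it can be computed to any fixed relative accuracy in polynomial time. Theorem III.2 of Berberich et al. (2023) implies (2) with $\mu$ in place of $\rho$. The next result gives the exact exponential rate by which the two constants can differ for contractive systems.

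**Theorem 3.2.** *Every controllable contractive system satisfies*
$$\rho_0\le\mu\le2(n+1)\beta^{2n}\rho_0.$$
*The base $\beta^2=3.2099\ldots$ is optimal: the delay line has $\mu=1$ and $\rho_0=O(n\beta^{-2n})$.*

*Proof.* The first inequality is Lemma 3.1(i) with $q=p$. For the second, apply (5) to $q$ and each entry of $pG_z$, and then use Lemma 3.1(ii):
$$
\begin{aligned}
\|q\|\|pG_z\|&\le\sqrt{2n+1}\,\beta^{2n}\|pqG_z\|\\
&\le\sqrt{2n+1}\,\beta^{2n}\|p\|_1\|qG_z\|\le2(n+1)\beta^{2n}\|p\|\,\|\Theta_z^\top q\|.
\end{aligned}\tag{8}
$$
For the delay line, $p=s^n$, $\|G_z\|=\|z\|$ and $\|\Theta_z^\top q\|=\|qG_z\|$. Take $q=f_-$ and $G_z=s^{-n}f_+$ in (6), with $N=2n$ and $k=n$. $\blacksquare$

An exponential error is unavoidable for any efficient method.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that approximating $\rho_0$ within a factor $2^{cn}$ is NP-hard. Here $A$ and $B$ have rational entries written in binary, and $m$ is part of the problem data. This holds even for controllable, contractive, Schur stable systems.*

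The proof encodes a sparse solution problem. Every nonzero entry of a solution uses up one root of $q$, and every root left free halves $\rho_0$.

*Proof. Step 1: the source problem.* We use the maximum feasible subsystem problem, whose approximability was studied by Amaldi and Kann (1995). Given a graph with $E$ edges and no isolated vertices, write for each edge $\{a,b\}$ the five real equations
$$X_a=1,\quad X_a=-1,\quad X_b=1,\quad X_b=-1,\quad X_a+X_b=0.$$
Changing a value $X_a\notin\{\pm1\}$ to $1$ gains $\deg a$ equations and loses at most $\deg a$. Thus the largest number of these $N=5E$ equations that can hold together is
$$\tau=2E+\operatorname{maxcut}.$$

The residual vectors form an affine space $\{w\in\mathbb R^N:Cw=g\}$, with integer $C$ and $g$ computable in polynomial time. So $\tau$ is the largest number of zeros in a solution of $Cw=g$. No column $C_i$ vanishes, since every change in $X$ changes at least two residuals.

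*Step 2: the system.* Let $\gamma=10^{-3}$. Fix a real polynomial $h$, of degree $d\ge1$, with
$$h(0)=1,\qquad \|(1+s)h\|_\infty\le2^\gamma.$$
Such polynomials go back to Halász; see Totik (2012). A long Taylor polynomial of $1/(1+as)$ with $a<1$ close to $1$ will do, because $|1+s|/|1+as|\le2/(1+a)$ on the unit circle.

Set $L=dN$, $n=L+N$, $\lambda_i=i\varepsilon^2$ for $1\le i\le N$, and $\kappa=\varepsilon^{2n+2}$. We write $O^*(Y)$ for a quantity of norm at most $2^{\mathrm{poly}(N)}Y$, with a polynomial independent of $\varepsilon$. All smallness requirements below are then met by $\varepsilon=2^{-\mathrm{poly}(N)}$ for a large enough polynomial, so the construction has polynomial size.

With inputs $(u_0,v)$ and $^+$ denoting the next time step, define
$$
\begin{aligned}
x_1^+&=\kappa u_0, & x_j^+&=x_{j-1}\quad(1<j<L),\\
x_L^+&=\kappa x_{L-1}-\kappa^2\varepsilon^{-1}g^\top v,\qquad & x_{L+i}^+&=\lambda_ix_{L+i}+\kappa\varepsilon^{-1}C_i^\top v.
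\end{aligned}
$$
This system is Schur stable, and it is controllable by the Hautus test. It is contractive because rows $2,\dots,L-1$ of $[A\ B]$ are orthonormal and orthogonal to the remaining rows, which are small. Writing $\eta=(\eta_0,\eta')$, we have
$$G_z=\Big[\ s^{-L}b(s),\quad \eta'^\top+\frac1\varepsilon\Big(\sum_{i=1}^N\frac{w_iC_i^\top}{s-\lambda_i}-\frac{b(0)g^\top}s\Big)\Big],\tag{9}$$
where
$$b(s)=\eta_0s^L+\kappa\sum_{j=1}^{L-1}\xi_js^{L-j}+\kappa^2\xi_L,\qquad w_i=\kappa\xi_{L+i}.$$
We will prove that
$$2^{-\tau-1}\le\kappa^{-2}\rho_0\le2\sqrt{n+1}\;2^{-(1-\gamma)\tau}.\tag{10}$$
For $J\subset\{1,\dots,N\}$, let $p_J=\prod_{i\in J}(s-\lambda_i)$. Both $|p_J|$ and $|p|$ equal $1+O^*(\varepsilon)$ on the unit circle.

*Step 3: the upper bound.* Let $w$ be a sparsest solution of $Cw=g$, with support $J$. Its columns $C_i$, $i\in J$, are independent, so Cramer's rule gives $w=O^*(1)$. In (9), take this $w$, together with $b=h^\tau$ and $\eta'=0$. Then $\|z\|\ge\xi_L=\kappa^{-2}$. On the unit circle, the second block of (9) is
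$$\frac1\varepsilon\sum_{i\in J}\frac{w_i\lambda_iC_i^\top}{s(s-\lambda_i)}=O^*(\varepsilon).$$
The polynomial $q=s^Lp_J(1+s)^\tau$ has degree $n$, and $qG_z$ is a polynomial. Furthermore,
$$\|qG_z\|\le2^{\gamma\tau}+O^*(\varepsilon),\qquad q(1)=2^\tau+O^*(\varepsilon).$$
Lemma 3.1(i) gives the upper bound in (10).

*Step 4: the lower bound.* Take $q$ and $z$ with $\|q\|=1$, $\|z\|=\kappa^{-2}$ and $\|\Theta_z^\top q\|=\kappa^{-2}\rho_0$. We may assume that this value is at most one.

By (8), $pG_z=O^*(1)$. Hence $G_z$ is $O^*(1)$ on the unit circle, and so are its Laurent coefficients. By (9),
$$b=O^*(1),\qquad \eta'=O^*(1),\qquad Cw-b(0)g=O^*(\varepsilon).$$
The residue of $G_z$ at $\lambda_i$ is $(pG_z)(\lambda_i)/p'(\lambda_i)$, and $|p'(\lambda_i)|\ge\varepsilon^{2n}$. Thus $w=O^*(\varepsilon^{-2n})$. It follows that every entry of the unit vector $\kappa^2z$ other than $\kappa^2\xi_L=b(0)$ is $O^*(\varepsilon)$. Therefore
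$$|b(0)|=1+O^*(\varepsilon).$$

Let $J=\{i:|w_i|\ge\varepsilon\}$. The distance from $g$ to $\operatorname{span}\{C_i:i\in J\}$ is $O^*(\varepsilon)$. Its square is a ratio of integer Gram determinants with denominator $O^*(1)$, so it is zero. Consequently, $|J|\ge N-\tau$.

We now locate the roots of $q$, using $\|\xi^\top q(A)\|\le1$ from (4). By (3), the coefficients of $1,s,\dots,s^{L-1}$ in $qb$ are entries of $\xi^\top q(A)$ multiplied by $\kappa$ or $\kappa^2$. Since $|b(0)|\ge1/2$ and $b=O^*(1)$, forward substitution gives
$$q=s^Lq_1+O^*(\kappa),\qquad \deg q_1\le N.$$
For $i\in J$ we also have $|\xi_{L+i}q(\lambda_i)|\le1$. Hence $|q(\lambda_i)|\le\kappa/\varepsilon$ and $q_1(\lambda_i)=O^*(\kappa\varepsilon^{-1-2L})$. By Lagrange interpolation, the remainder of $q_1$ modulo $p_J$ is $O^*(\kappa\varepsilon^{-1-2L-2N})=O^*(\varepsilon)$. Therefore
$$q=s^Lp_Jr+O^*(\varepsilon),\qquad \deg r\le\tau,\qquad \|r\|=1+O^*(\varepsilon).$$

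Let $\mathcal M(f)$ be the Mahler measure, that is, the geometric mean of $|f|$ on the unit circle. It is multiplicative and satisfies $|f(0)|\le\mathcal M(f)\le\|f\|\le2^{\deg f}\mathcal M(f)$. Lemma 3.1(ii) now gives
$$\kappa^{-2}\rho_0\ge\|qb\|\ge\|rb\|-O^*(\varepsilon)\ge2^{-\tau}\|r\|\,|b(0)|-O^*(\varepsilon)\ge2^{-\tau-1}.$$
This proves (10).

*Step 5: conclusion.* Take $c=\gamma/(d+1)$. By (10), an estimate of $\rho_0$ within a factor $2^{cn}$ determines the maximum cut value to within
$$2\gamma N+O(\log N)=E/100+O(\log E).$$
That value is at least $E/2$, so the relative error is at most $1/50+o(1)$. Approximating it within any factor below $17/16$ is NP-hard (Håstad, 2001). Since $51/49<17/16$, the theorem follows. $\blacksquare$

In particular, unless P = NP, no polynomial-time test decides whether a proposed $\rho$ is valid, since bisection would then approximate $\rho_0$. It remains to ask whether a valid $\rho$ could be put to better use.

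**Theorem 3.4.** *For all $n\ge1$ and $m\ge2$, there are a controllable system and a trajectory such that $\mathcal H_{n+1}(u)$ has full row rank and*
$$\sigma_1(\mathcal D)\le\frac{\sqrt{12}}\pi\cdot\frac{\rho_0}{\sqrt{n+1}}\,\sigma_1(\mathcal H_{n+1}(u)).$$

*Proof.* Fix a real polynomial $r$ of degree $n-1$ with $r(\pm1)\ne0$. The system has two decoupled parts. The first is $x_1^+=-x_1+\varepsilon u_1$. The second is a fixed controllable system of order $n-1$, driven by $u_2$, with characteristic polynomial proportional to $r$. Any further inputs have zero columns in $B$.

We first show that
$$\liminf_{\varepsilon\to0}\frac{\rho_0}\varepsilon\ge\frac12\tan\theta,\qquad \theta=\frac\pi{2(n+1)}.\tag{11}$$
Expression (4) splits into a sum over the two parts and the unused inputs. By controllability and compactness, all summands but the first have positive lower bounds on unit vectors, independent of $\varepsilon$. For the first, write $q=(1+s)\tilde q+q(-1)$. The summand is
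$$\xi_1^2q(-1)^2+\|\eta_1q+\varepsilon\xi_1\tilde q\|^2.$$

Consider unit vectors $q$ and $(\xi_1,\eta_1)$ along a sequence $\varepsilon\to0$ on which this is $O(\varepsilon^2)$. Then $\eta_1=O(\varepsilon)$, $|\xi_1|\to1$ and $q(-1)\to0$. After a sign change and passage to a subsequence, $\xi_1\to1$, $\eta_1/\varepsilon\to a-\frac12$ for some $a$, and $\tilde q$ converges. The summand divided by $\varepsilon^2$ has lower limit at least
$$\big\|a(1+s)\tilde q+\tfrac12(1-s)\tilde q\big\|^2\ge\tfrac14\|(1-s)\tilde q\|^2,$$
because $(1+s)\tilde q$ and $(1-s)\tilde q$ are orthogonal. In the limit, $\|(1+s)\tilde q\|=1$. The largest eigenvalue of a path on $n$ vertices gives $\langle\tilde q,s\tilde q\rangle\le\cos(2\theta)\|\tilde q\|^2$. Hence $\|(1-s)\tilde q\|\ge\tan\theta$, which proves (11).

Next we construct the trajectory. Choose $z$ with
$$G_z=\Big[\frac\varepsilon2\,\frac{1-s}{1+s},\ \ \frac{\varepsilon^2}{r},\ \ 0,\dots,0\Big].$$
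Then $\xi_1=1$, so $\|z\|\ge1$. Let $b=(1+s)rG_z$. Its nonzero entries $b_1=\frac\varepsilon2(1-s)r$ and $b_2=\varepsilon^2(1+s)$ are coprime, and $\deg b_1=n$. Put $y=\xi^\top x+\eta^\top u$, and let $s$ act on signals as the forward shift.

Let $e$ be the unit pulse at time $2n$. Define $u^0$ to be $(b_2e,-b_1e)$ in the first two channels. In each further channel add one later pulse, keeping the supports more than $n$ steps apart. From $x(0)=0$, this input produces $y=0$. For large $T$, a polynomial row vector $f$ of degree at most $n$ lies in the left kernel of $\mathcal H_{n+1}(u^0)$ exactly when
$$f_1b_2=f_2b_1,\qquad f_3=\dots=f_m=0.$$
This kernel is therefore spanned by $b$.

Since $1$ is not an eigenvalue of $A$ and $G_z(1)\ne0$, there is an equilibrium with constant input $\bar u$ and $y=1$. It satisfies $b(1)\bar u=2r(1)$. The superposed trajectory with input $u=\bar u+Ru^0$ still has $y=1$, so
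$$\sigma_1(\mathcal D)\le\sqrt T.$$

Testing with $b$ shows that $\sigma_1(\mathcal H_{n+1}(u))$ stays bounded as $R\to\infty$. The corresponding unit left singular vectors must therefore approach $\pm b/\|b\|$. The matrix $\mathcal H_{n+1}(u^0)$ has at least $T-T_0$ zero columns, with $T_0$ independent of $T$. Using only those columns gives
$$\liminf_{R\to\infty}\sigma_1(\mathcal H_{n+1}(u))\ge\frac{2|r(1)|}{\|b\|}\sqrt{T-T_0}.$$
Let $R\to\infty$, then $T\to\infty$, then $\varepsilon\to0$. By (11),
$$\limsup\frac{\sigma_1(\mathcal D)}{\rho_0\,\sigma_1(\mathcal H_{n+1}(u))}\le\frac{\|(1-s)r\|}{2|r(1)|}\cot\theta.$$

Finally, let $r$ approach $r_*=\sum_{j=0}^{n-1}(j+1)(n-j)s^j$. We have $r_*(1)=n(n+1)(n+2)/6$, and summation by parts gives $\|(1-s)r_*\|^2=2r_*(1)$. The right-hand side tends to
$$\frac1{\sqrt{n+1}}\sqrt{\frac3{n(n+2)}}\,\cot\theta<\frac{\sqrt{12}}{\pi\sqrt{n+1}}.$$
The strict inequality holds because $\tan^2\theta>\theta^2(1+2\theta^2/3)$ and $(1+2\theta^2/3)(1-4\theta^2/\pi^2)\ge1$ for $0<\theta\le\pi/4$. $\blacksquare$

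## 4. Numerical Example

The exponential loss is hard to see in low dimension. Coulson et al. (2022) report $\rho_0=0.105$ for the double integrator. For that system, $pG_z=\xi_1+\xi_2(s-1)+\eta(s-1)^2$, which gives $\mu=\sqrt{(4-\sqrt{15})/6}\approx0.145$. The two constants are close.

Now take the delay line of Example 2.1, with $q=(1+s)^n$ and $G_z=s^{-n}(1-s)^n$. The squared norms of $q$, $G_z$ and $qG_z$ all equal $\binom{2n}n$, so $\rho_0\le\binom{2n}n^{-1/2}$. Even with the best valid prior, Theorem 2.1 therefore prescribes a level of at least $\delta\sqrt{(n+1)\binom{2n}n}$.

| $n$ | Level that suffices | Level prescribed by Theorem 2.1 |
|---|---|---|
| 2 | $\delta$ | at least $4.2\,\delta$ |
| 5 | $\delta$ | at least $38\,\delta$ |
| 10 | $\delta$ | at least $1425\,\delta$ |
| 20 | $\delta$ | at least $1.7\times10^6\,\delta$ |

By Theorem 3.2, the prescribed level eventually grows like $\beta^{2n}$, up to polynomial factors. By Theorem 3.1, no choice of single-input system avoids exponential growth.

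## 5. Conclusion

The controllability constant in the robust fundamental lemma is exponentially small for every system with a fixed number of inputs. It is NP-hard to approximate even within some exponential factor when the number of inputs may grow. With at least two inputs, the bound derived from it is optimal up to a factor $\sqrt{12}/\pi$. Input design for large underactuated systems should therefore start from a different prior, such as the constant $\mu$ of Berberich et al. (2023).

We have not determined the exact exponential rate of $\sup_{A,B}\rho_0$, nor whether the factor $\log m$ in the exponent of Theorem 3.1(iii) persists without contractivity. The complexity for fixed $m$ and the sharpness of (2) for $m=1$ also remain open.
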